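# On the Computational Advantage of Imperfect Targets in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning fits each critic to targets produced by another critic that is still wrong. Li et al. (2026) proved that such imperfect targets are good enough for two-layer ReLU critics on MDPs with quadratic Bellman signals. We show that they can be better than exact targets by an arbitrarily large polynomial factor. For every horizon $H\ge2$ and even $k\ge4$, we construct MDPs with $d$-dimensional observations and one terminal reward, whose optimal action values at each earlier stage encode a hidden $k$-sparse parity. The unmodified algorithm of Li et al. learns all these values to small relative error, and a near-optimal policy, from $O(d)$ episodes. When its learned continuation is replaced by the true optimal value, it learns none of the parities. Any statistical-query learner given these exact targets needs $N$ queries of tolerance $\tau$ with $N/\tau^2=\Omega(d^k)$. Fixed features need $\Omega(d^k)$ neurons or samples under any targets. The advantage arises because a temporary error in one critic permanently displaces the hidden weights of the preceding critic.

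## 1 Introduction

TD learning (Sutton, 1988) trains a value estimate on labels that contain another value estimate. Most analyses treat the error in these labels as a cost, and aim to show that the learner does almost as well as it would with exact labels.

Li et al. (2026) carry out this program for finite ReLU critics with one SGD step per target copy. They show that an inaccurate continuation already supervises earlier zero-reward stages, and that training the hidden layer multiplies the response to a quadratic signal by $2(d+1)$. In their coupled analysis, however, the imperfect target is to leading order a shifted and rescaled copy of the exact one. It teaches nothing that the exact target would not. We ask how much further the benefit can go:

> *Can a TD critic learn from imperfect targets a value function that it cannot efficiently learn from exact ones?*

It can, and it can do so at every zero-reward stage at once. We keep the network, initialization, step size and algorithm of Li et al., and change only the MDP. We make three contributions.

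- **Learning from imperfect targets.** On our MDPs, $O(d)$ episodes suffice to learn optimal values that are arbitrary even functions of $k$ hidden bits (Theorem 5.2 and Corollary 5.3). All layers and stages train simultaneously throughout.
- **Lower bounds for exact targets and fixed features.** With the exact continuation, each stage becomes an instance of sparse parity with noise (Theorem 5.5). With frozen features, no choice of targets helps (Theorem 5.7). Both bounds are of order $d^k$.
- **Features that outlast their supervision.** The continuation error adds a low-degree term to the target, and this term later disappears. We prove that the prediction forgets it while the hidden weights do not, and that the effect passes to the preceding stage (Lemma B.4).

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\langle f,g\rangle$ for $\mathbb E[fg]$ under uniformly random signs. For a stage-$h$ function $F=(F_a)_{a\in\mathcal A}$, let $\|F\|^2=\sum_a\mathbb E_{\mu_h}F_a^2$, where $\mu_h$ is the state law defined below. The stage-$h$ critic after $j$ updates is $Q_{h,j}$. In the main text, $O$ and $\Omega$ hide constants independent of $d$.

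## 2 Related Work

**Feature learning under TD.** Dabney et al. (2021) argue that the sequence of value functions met during training is a useful source of features, and Lyle et al. (2021) analyze how auxiliary targets shape representations. Zhang et al. (2020) and Settai et al. (2026) study the convergence of mean-field TD. Li et al. (2026) follow finite networks through their initial tangent operator. These works do not separate learned from exact continuations in complexity, which is our aim.

**Curricula and hints for parities.** The closest idea is due to Panigrahi et al. (2025). They show that an intermediate checkpoint of a teacher network carries degree-one information about a parity, which the converged teacher lacks. Their proof uses a simplified two-stage training procedure and a teacher trained on the same parity. Other routes to parities change the input distribution (Abbe et al., 2023), use correlated inputs with a temporal-difference loss (Cornacchia et al., 2026), or supply hints and then remove them (Tsilivis et al., 2026). Our learner has no such teacher or schedule, and its inputs at each stage are i.i.d. Because no layer is frozen, we must show that the features survive the removal of the hint. In our dynamics, features created by a degree-one hint do not survive (Remark B.5).

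**Mean-field dynamics on sparse targets.** We use the dimension-free limit introduced by Abbe et al. (2022). They show that learning a fixed target from $O(d)$ samples in this regime requires a merged-staircase structure. Our hint is a two-step staircase, but the final target has no such structure. Their approximation theorem assumes smooth activations, so we prove a version for ReLU units and coupled moving targets.

**TD versus direct regression.** Cheikhi and Russo (2023) quantify the statistical advantage of tabular TD over Monte Carlo estimation. The advantage shown here is computational, and it persists against an oracle for the optimal continuation. Our lower bounds use the standard arguments for parities (Blum et al., 1994; Kearns, 1998) and for linear methods (Kamath et al., 2020).

## 3 Preliminaries

### 3.1 Episodic Markov Decision Processes

An episode has stages $h=1,\dots,H$, with transition kernels $P_h$ and rewards $r_h$. The optimal values satisfy $Q_h^\star=r_h+P_hV_{h+1}^\star$ and $V_h^\star=\max_aQ_h^\star(\cdot,a)$, with $V_{H+1}^\star=0$. The expected return of a policy is $J(\pi)$, and its maximum is $J^\star$.

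### 3.2 Data Model: Hidden Signals and a Value-Neutral Cue

Fix $H\ge2$ and an even $k\ge4$. The actions are $\mathcal A=\{0,\dots,k\}$, and $A=k+1$. A state is a vector $x\in\{\pm1\}^d$ with a few relevant bits $z$.

- At a stage $h<H$, we have $z=(z_0,z_1,\dots,z_k)$. Here $z_0=x_1$, and $z_1,\dots,z_k$ are the coordinates listed in an unknown tuple $S_h$ of distinct indices from $\{2,\dots,d\}$. The law $\mu_h$ is uniform.
- At stage $H$, we have $z=(z_0,z_1)=(x_1,x_2)$ and $\mu_H(x)=2^{-d}(1+z_0z_1/2)$.

We call $z_0$ the *cue*. A *signal* is a family $f=(f_a)_{a\in\mathcal A}$ of even, mean-zero functions of $(z_1,\dots,z_k)$ with values in $[-1,1]$. Each stage $h<H$ has an unknown signal $f_h$. The *hint* $\ell=(\ell_a)$ is
$$\ell_0(z)=z_0,\qquad \ell_a(z)=z_0z_a\quad(1\le a\le k).$$
Put $\chi(z)=z_1\cdots z_k$, $g_H(z)=z_1$, and $g_h(z)=\mathbf 1\{z_1\ne z_2\}\chi(z)$ for $h<H$.

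For amplitudes $\beta,\varepsilon\in(0,1/8]$, the transitions are
$$P_h(x'\mid x,a)=\mu_{h+1}(x')+2^{-d}\big[\gamma_hf_{h,a}(z)\,g_{h+1}(z')+\varepsilon\,\ell_a(z)\,z_0'\big],\tag{3.1}$$
where $\gamma_{H-1}=\beta$ and $\gamma_h=1/2$ for $h<H-1$. Episodes start from $\mu_1$. The only reward is $r_H(x,a)=(1+z_1)/2$.

These kernels have rank at most three and satisfy $0<P_h(\cdot\mid x,a)\le2\mu_{h+1}$. Signals and hints have mean zero, so uniformly random actions give $X_h\sim\mu_h$ at every stage. For any continuation $v$,
$$P_hv=\mathbb E_{\mu_{h+1}}v+\gamma_h\langle g_{h+1},v\rangle f_h+\varepsilon\langle z_0,v\rangle\,\ell.\tag{3.2}$$
Thus the hint appears in the target only when the continuation depends on the cue. The optimal value never does. Indeed, backward induction in (3.2) gives, for $h<H$ and constants $c_h^\star$,
$$Q_h^\star=c_h^\star+\beta_hf_h,\qquad \beta_{H-1}=\frac\beta2,\qquad \beta_{h-1}=\frac12\big\langle g_h,\max_a\beta_hf_{h,a}\big\rangle.\tag{3.3}$$
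In particular, $|\beta_h|\le\beta$.

The *parity instance* has $f_{h,0}=\chi$ and $f_{h,a}=0$ for $a\ge1$. Since $\langle g_h,1\rangle=0$ and $\langle g_h,\chi\rangle=1/2$, it has $\beta_h=(\beta/2)\,8^{-(H-1-h)}$.

### 3.3 Neural Critic

The learner observes the unit vector $x/\sqrt d$. With $\sigma(s)=\max\{s,0\}$ and $\sigma'(0)=0$, its stage-$h$ critic is
$$Q_h(x,a)=\mathbf b_{h,a}+\frac1{\sqrt m}\sum_{i=1}^mU_{h,a,i}\,\sigma\big(w_{h,i}^\top x/\sqrt d\big).$$
Stages have separate parameters and independent initializations. For $i\le m/2$, the weights $w_{h,i}$ are uniform on the unit sphere and the heads $U_{h,a,i}$ are random signs, all independent. Neuron $i+m/2$ copies $w_{h,i}$ and negates its heads. The biases $\mathbf b_{h,a}$ start at zero.

Our observations have norm $1$, whereas those of Li et al. have norm $\sqrt d$. At width $m=d$, this lets the hidden weights move by a constant amount. Theorem 5.7 shows that some departure from fixed features is necessary.

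## 4 Temporal Difference Learning

**Algorithm 1** (explore-then-commit TD; Li et al., 2026). For $j=1,\dots,K$:

1. Collect $n$ fresh episodes with uniformly random actions.
2. Draw $b$ of their $Hn$ transitions uniformly with replacement.
3. Give each drawn transition $(h,X,a,R,X')$ the label $Y=R+\max_{a'}Q_{h+1,j-1}(X',a')$, where $Q_{H+1,j-1}=0$.
4. Holding the labels fixed, take one gradient step of size $1/2$ on $\frac1{2b}\sum(Q_h(X,a)-Y)^2$ in all parameters.

Then commit to the policy $\widehat\pi$ that is greedy for $(Q_{h,K})_h$.

The *oracle variant* differs only in step 3, where it uses the exact label $Y=R+V_{h+1}^\star(X')$.

## 5 Theoretical Analysis

We first show that Algorithm 1 learns every stage. We then take away, in turn, the imperfection of its targets and the movement of its features.

### 5.1 Learning from Imperfect Targets

**Condition 5.1 (Training configuration).** The horizon, $k$ and the signals are fixed. The amplitudes satisfy $\varepsilon\le\varepsilon_1(k)$ and $\beta\le\beta_0(H,k,\varepsilon)$, for positive constants chosen in Appendix B.2. The dimension $d$ is even, and
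$$m=d,\qquad K=2H^2A\Lambda d,\qquad \Lambda=\lceil\log^2(1/\beta)\rceil.$$

**Theorem 5.2 (Prediction from linearly many episodes).** *Assume Condition 5.1. For every $\delta>0$ there is an $n_0$, independent of $d$ and of the tuples $S_h$, with the following property. If $\min\{d,n,b\}\ge n_0$, then with probability at least $1-\delta$, Algorithm 1 satisfies, for every $h$,*
$$\|Q_{h,K}-Q_h^\star\|\le\beta^{3/2},\qquad \mu_h\Big\{x:\max_a|Q_{h,K}(x,a)-Q_h^\star(x,a)|>\beta^{3/2}\Big\}\le\delta.$$

**Corollary 5.3 (Relative error and policy performance).** *On the parity instance, the same event gives*
$$\max_{h<H}\frac{\|Q_{h,K}-Q_h^\star\|}{\beta_h}\le2\cdot8^{H-2}\sqrt\beta<\frac12,\qquad J^\star-J(\widehat\pi)\le2\delta\beta.$$

**Remark 5.4 (Resources).** With $n=b=n_0$, training uses $O(d)$ episodes and $O(d^3)$ arithmetic operations. For scale, every policy that ignores the state has return $1/2$, and so loses at least $\beta/4$ on the parity instance. The hint is the same for all signals. It identifies the relevant bits, and the function of those bits must still be learned from the true Bellman signal.

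### 5.2 Hardness of Learning from Exact Targets

A statistical query (SQ) of tolerance $\tau$ specifies a $[-1,1]$-valued function of one example and receives its mean up to an error $\tau$.

**Theorem 5.5 (Exact targets).** *Consider the parity instance and any stage $h<H$.*

*(a) Run the oracle variant with $m=d$ and $K=\lfloor Cd\rfloor$, for any fixed $C>0$. Then $\|Q_{h,K}-c_h^\star\|\to0$ in probability as $\min\{d,n,b\}\to\infty$. Its relative error therefore tends to one.*

*(b) Let $S_h$ be uniformly random, and consider examples $(X_h,A_h,Y)$ with uniformly random actions up to stage $h$. The label $Y$ is either $V_{h+1}^\star(X_{h+1})$, or the return obtained by acting optimally after stage $h$. There is a valid SQ oracle against which any learner making $N$ queries of tolerance $\tau$ outputs $\widehat Q$ with*
$$\Pr\big\{\|\widehat Q-Q_h^\star\|\le\beta_h/2\big\}\le\frac{N\tau^{-2}+1}{\binom{d-1}k}.$$

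**Remark 5.6 (Scope of the separation).** On action $0$, the exact label is an affine image of $\chi(z)$ flipped with constant probability. On the other actions it is independent of the state. These examples can therefore be simulated from noisy parity examples, and a critic with error $\beta_h/2$ predicts the parity with accuracy at least $3/4$. The best known algorithms for that problem, SQ or otherwise, take time $d^{\Omega(k)}$ (Valiant, 2015).

If $k$ grows slowly enough with $d$, the comparison becomes $d^{1+o(1)}$ episodes against SQ cost $d^{\omega(1)}$. It is a comparison between ways of forming targets. The MDP itself is easy for a learner that estimates transitions.

### 5.3 Necessity of Feature Evolution

**Theorem 5.7 (Fixed features).** *Consider the parity instance with $S_h$ uniformly random. Suppose $\widehat Q(\cdot,0)$ lies in a random linear space of dimension at most $N$ that is independent of $S_h$. Then, however its coefficients are chosen,*
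$$\mathbb E\|\widehat Q-Q_h^\star\|^2\ge\beta_h^2\left(1-\frac{N+1}{\binom{d-1}k}\right).$$

**Remark 5.8 (Full versus head-only updates).** The theorem covers head-only SGD with $N=m+1$. It also covers SGD with any fixed kernel, including the initial tangent kernel, with $N=Kn$. Both statements hold for every sequence of targets. Li et al. found a factor $2(d+1)$ between the one-step responses of full and head-only updates. Over a complete run, the gap can be width $d$ against width $\Omega(d^k)$.

## 6 Conclusion

An imperfect continuation can turn an SQ-hard Bellman regression into one that plain SGD solves from linearly many episodes. A critic that has recovered from a temporary error can predict the same function as before while having different features, and those features determine what it can learn next.

The result is an existence theorem. Its constants depend on $H$ and $k$ and are not explicit, it uses $k+1$ actions, and the true signal must be weak compared with the hint. We do not know whether the separation holds with two actions, or with a signal as strong as the hint.

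## Appendix A Proof Sketch of Theorem 5.2

For large $d$, all neurons with the same initial head vector evolve alike, and SGD follows a finite-dimensional flow (Lemma B.2). We first study this flow at $\beta=0$.

At stage $H$ the cue is correlated with the reward. The terminal critic therefore relies on it for a while before discarding it (Lemma B.3). By (3.2), stage $H-1$ sees a target $u(t)\ell$, where $u$ is nonzero and then decays.

Let $y$ be the weight that the neurons of this stage put on the cue, and let $s$ be their weight on each hidden bit, both up to sign. To leading order,
$$\dot y=\frac u2-\frac y4,\qquad \dot s=\frac{u\,y}{\sqrt{2\pi}}.$$
The centered prediction is proportional to $y$, so it returns to zero. Substituting $u=2\dot y+y/2$, however, gives
$$s(\infty)\approx\frac1{2\sqrt{2\pi}}\int_0^\infty y^2\,dt>0,$$
whatever the sign or shape of $u$. Once $s\ne0$, the heads can express every signal. The temporary dependence on the cue also delivers a hint to the preceding stage, so the argument repeats down to stage one (Lemma B.4).

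Finally, a signal of size $\beta$ is a small perturbation of this trajectory. The retained features fit it up to second-order error (Lemma B.6).

## Appendix B Formal Proofs

### B.1 Technical Lemmas

Let $Z$ be standard Gaussian and put $\psi(s)=\frac12\mathbb E|s+Z|$. Then $\psi$ is even and smooth, and $\psi''$ is the Gaussian density. For $q>0$, define
$$\phi(z;p,q)=\mathbb E\,\sigma(p^\top z+qZ)=\tfrac12p^\top z+q\,\psi(p^\top z/q).$$

**Definition B.1 (Limit flow).** The state of one stage is $\Theta=(U^\omega,p^\omega,q^\omega)_{\omega\in\{\pm1\}^{\mathcal A}}$, where $U^\omega\in\mathbb R^{\mathcal A}$, $p^\omega$ has the dimension of $z$, and $q^\omega>0$. Its squared norm is the average over $\omega$ of the squared Euclidean norms. Initially $(U^\omega,p^\omega,q^\omega)=(\omega,0,1)$. Put
$$\widetilde F_a(\Theta)=\mathbb E_\omega\big[U_a^\omega\phi(\cdot\,;p^\omega,q^\omega)\big],\qquad F_a=\widetilde F_a-\mathbb E_{\mu_h}\widetilde F_a,$$
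and let $\mathcal J$ be the derivative of $F$. The flow with a mean-zero target $\Gamma(t)$ is $\dot\Theta=\mathcal J(\Theta)^*\bar r$, where $\bar r=\Gamma-F(\Theta)$. Equivalently, each triple $(U^\omega,p^\omega,q^\omega)$ moves along the gradient of
$$W(U,p,q)=\sum_aU_a\,\mathbb E_{\mu_h}\big[\bar r_a(z)\phi(z;p,q)\big].\tag{B.1}$$

The stages are coupled as follows. Write $F_h=F(\Theta_h)$ and $M_h=\max_aF_{h,a}$. Set $\Gamma_{H,a}=z_1/2$ and $c_H=1/2$. For $h<H$, set
$$\Gamma_h=\gamma_h\langle g_{h+1},M_{h+1}\rangle f_h+\varepsilon\langle z_0,M_{h+1}\rangle\ell,\qquad c_h=c_{h+1}+\mathbb E_{\mu_{h+1}}M_{h+1}.\tag{B.2}$$
The limit critic is $\bar Q_h=c_h+F_h$. By (3.2), its mean Bellman target is $c_h+\Gamma_h$. For the oracle variant, replace (B.2) by $\Gamma_h=\beta_hf_h$ and $c_h=c_h^\star$.

**Lemma B.2 (SGD follows the flow).** *Suppose the coupled flow exists on $[0,t_*]$, where $t_*>0$. Take $m=d$, $\Delta=1/(2HAd)$ and $K=\lfloor t_*/\Delta\rfloor$. For Algorithm 1 and for its oracle variant,*
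$$\max_h\|Q_{h,K}-\bar Q_h(t_*)\|\to0$$
*in probability as $\min\{d,n,b\}\to\infty$, uniformly in the tuples $S_h$.*

**Lemma B.3 (The terminal critic).** *The terminal flow exists for all time, and $F_{H,a}=\nu_0(t)z_0+\nu_1(t)z_1$ for every $a$. Moreover, $|\nu(t)-(0,\frac12)|\le e^{-t/8}$ and $\nu_0\not\equiv0$.*

**Lemma B.4 (Retention and propagation).** *There is an $\varepsilon_0(k)>0$ with the following property. Call a continuous function $u$ on $[0,\infty)$ a* pulse *if $u\not\equiv0$, $u$ decays exponentially, and $\|u\|_\infty+\|u\|_{L^2}\le\varepsilon_0$. Suppose a stage $h<H$ has target $u(t)\ell$ for a pulse $u$. Then:*

*(a) Its flow exists for all time and converges exponentially to a state $\Theta^\infty$ with $F(\Theta^\infty)=0$.*

*(b) The range of $\mathcal J(\Theta^\infty)$ contains every signal.*

*(c) We have $\langle g_h,M_h\rangle\equiv0$, and $\varepsilon\langle z_0,M_h\rangle$ is a pulse for every $\varepsilon\in(0,1/8]$.*

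**Remark B.5 (Linear hints are forgotten).** Suppose instead that the target at a stage $h<H$ is always linear in $z$. The flow then has $U^\omega=\mathsf B\omega$, $p^\omega=\mathsf C\omega$ and $q^\omega=1$ for matrices $\mathsf B,\mathsf C$, and $F=\frac12\mathsf B\mathsf C^\top z$. The function (B.1) is bilinear in $(U,p)$, so $\mathsf B^\top\mathsf B-\mathsf C^\top\mathsf C=I$ is conserved. Hence $\|\mathsf C\|_{\mathrm{Frob}}\le2\|F\|$. The weights on the relevant bits vanish together with the prediction.

Below, $O_\Lambda(\beta^j)$ denotes a quantity bounded by $C\Lambda^C\beta^j$, with $C$ independent of $\beta$ and of the signals.

**Lemma B.6 (Fitting a weak signal).** *Let $\Theta^0$ be a trajectory from Lemma B.4, with target $\Gamma^0$. Let $f$ be a signal, $|\beta'|\le\beta$, and $\Lambda\le t_0\le(H-1)\Lambda$. Suppose a continuous target $\Gamma$ satisfies*
$$\Gamma=\Gamma^0+O_\Lambda(\beta)\ \text{ on }[0,H\Lambda],\qquad \Gamma=\beta'f+O_\Lambda(\beta^2)\ \text{ on }[t_0,H\Lambda].$$
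*For small enough $\beta$, its flow exists on $[0,H\Lambda]$, and*
$$\Theta=\Theta^0+O_\Lambda(\beta)\ \text{ on }[0,H\Lambda],\qquad F(\Theta)=\beta'f+O_\Lambda(\beta^2)\ \text{ on }[t_0+\Lambda,H\Lambda].$$

### B.2 Proofs of the Main Results

**Proof of Theorem 5.2.** Take $\varepsilon_1=\min\{1/8,\varepsilon_0/3\}$.

*Step 1: the flow at $\beta=0$.* Denote this flow by $\Theta_h^0$. By Lemma B.3, $\Gamma_{H-1}^0=\varepsilon\nu_0\ell$, with $\|\nu_0\|_\infty\le1$ and $\|\nu_0\|_{L^2}\le2$. Thus $\varepsilon\nu_0$ is a pulse. Backward induction using (B.2) and Lemma B.4(c) shows that every stage $h<H$ has target $u_h\ell$ for a pulse $u_h$. These trajectories do not depend on the signals.

*Step 2: the flow at small $\beta$.* We claim that for each $h<H$,
$$\Theta_h=\Theta_h^0+O_\Lambda(\beta)\ \text{ on }[0,H\Lambda],\qquad F_h=\beta_hf_h+O_\Lambda(\beta^2)\ \text{ on }[(H-h+1)\Lambda,H\Lambda].$$
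It suffices to verify the hypotheses of Lemma B.6 with $t_0=(H-h)\Lambda$.

For $h=H-1$, the target is $\beta\nu_1f_{H-1}+\varepsilon\nu_0\ell$. The hypotheses follow from Lemma B.3, because $e^{-c\Lambda}=O(\beta^2)$ for each fixed $c>0$.

For $h<H-1$, the map $F_{h+1}\mapsto\Gamma_h$ in (B.2) is Lipschitz and does not depend on $\beta$. By (3.3), it sends $\beta_{h+1}f_{h+1}$ to $\beta_hf_h$. The hypotheses therefore follow from the claim at stage $h+1$.

*Step 3: the actual critics.* The constants $c_h^\star$ obey the recursion in (B.2) with the optimal values in place of the limit critics. Hence $c_h(H\Lambda)=c_h^\star+O_\Lambda(\beta^2)$. Together with Step 2 and Lemma B.3, this gives
$$\max_h\|\bar Q_h(H\Lambda)-Q_h^\star\|_\infty=O_\Lambda(\beta^2).$$
Choose $\beta_0$ so that, for all $\beta\le\beta_0$, this error is at most $\beta^{3/2}/(2\sqrt A)$ and $2\cdot8^{H-2}\sqrt\beta<1/2$.

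Since $K\Delta=H\Lambda$, Lemma B.2 gives $\max_h\|Q_{h,K}-\bar Q_h(H\Lambda)\|\le\sqrt\delta\,\beta^{3/2}/2$ with probability at least $1-\delta$ once $n_0$ is large. The triangle inequality proves the first conclusion, and Markov's inequality proves the second. ∎

**Proof of Corollary 5.3.** The first bound follows from $\beta_h\ge(\beta/2)8^{-(H-2)}$. All terminal actions are optimal. At a stage $h<H$, each suboptimal action has gap $\beta_h>2\beta^{3/2}$, so $\widehat\pi$ errs on a set of $\mu_h$-measure at most $\delta$. Its state law is at most $2\mu_h$. Summing the expected gaps gives $J^\star-J(\widehat\pi)\le2\delta\sum_h\beta_h\le2\delta\beta$. ∎

**Proof of Theorem 5.5.** (a) At $p=0$, the functions $\phi$ and $\partial_q\phi$ are constant in $z$, and $\nabla_p\phi=z/2$. A signal is orthogonal to all of these. The initial state is therefore stationary for the target $\beta_hf_h$, and $\bar Q_h\equiv c_h^\star$. Now apply Lemma B.2.

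(b) Write $\chi_S$ for the parity on a set $S$. Each label is a fixed affine function of a sign $B$ with
$$\mathbb E[B\mid x,a]=b_0+b_1\mathbf 1\{a=0\}\chi_S(x).$$
For the exact continuation, $b_0=0$, and $b_1$ equals $\beta$ if $h=H-1$ and $1/4$ otherwise. For the return, $b_0=2c_h^\star-1$ and $b_1=2\beta_h$. Let $\mathbb E_\varnothing$ refer to the law with $b_1$ replaced by zero. For a query $\Upsilon$,
$$\mathbb E_S\Upsilon-\mathbb E_\varnothing\Upsilon=\frac{b_1}A\Big\langle\chi_S,\ \frac{\Upsilon(\cdot,0,1)-\Upsilon(\cdot,0,-1)}2\Big\rangle.$$
By Parseval's identity, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $S$.

Let the oracle answer $\mathbb E_\varnothing\Upsilon$ whenever that answer is valid, and fix the learner's randomness. For all but $N\tau^{-2}$ sets, the learner sees the same answers and returns the same output. Different sets give optimal values at distance $\sqrt2\beta_h$, so this output succeeds for at most one set. ∎

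**Proof of Theorem 5.7.** Adjoin the constants to the space, and let $\Pi$ be the orthogonal projection onto the result. The squared error is at least $\beta_h^2(1-\langle\Pi\chi_S,\chi_S\rangle)$. The parities are orthonormal, so $\sum_S\langle\Pi\chi_S,\chi_S\rangle\le\operatorname{tr}\Pi\le N+1$. Average over $S$, which is independent of $\Pi$. ∎

### B.3 Proofs of the Technical Lemmas

**Proof of Lemma B.2.** Constants $C$ may depend on $H$, $k$, $t_*$ and the flow, but not on $d$, $n$, $b$ or the tuples. On $[0,t_*]$, the flow is bounded, all $q^\omega$ exceed some $q_{\min}>0$, and $\dot\Theta_h$ and $c_h$ are Lipschitz in time. We omit the stage index where possible.

*Step 1: a reference network.* Split $x=(z,x^\perp)$ and $w=(w^z,w^\perp)$. Under $\mu_h$, the vector $x^\perp$ consists of independent uniform signs and is independent of $z$.

Write $\vartheta_i=(U_{\cdot,i},w_i)$ and $|\vartheta|_{\rm av}^2=d^{-1}\sum_i|\vartheta_i|^2$. The critic is $\mathbf b+\mathcal N(\vartheta)$, where $\mathcal N(\vartheta)_a=d^{-1}\sum_iU_{a,i}\sigma(w_i^\top x)$. Let $\omega_i$ be the initial head vector of neuron $i$, and let $e_i$ be the initial value of $w_i^\perp/|w_i^\perp|$. Define
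$$\bar\vartheta_i(t)=\big(U^{\omega_i},(p^{\omega_i},q^{\omega_i}e_i)\big),\qquad \bar{\mathbf b}(t)=c_h-\mathbb E_{\mu_h}\widetilde F(\Theta).$$
Then $\bar Q=\bar{\mathbf b}+\widetilde F$, and initially $\mathbb E|\vartheta-\bar\vartheta|_{\rm av}^2=O(1/d)$. We also have
$$\|\mathcal N(\vartheta)-\mathcal N(\bar\vartheta)\|\le C(1+|\vartheta|_{\rm av})|\vartheta-\bar\vartheta|_{\rm av},\qquad \sup_t\mathbb E\|\mathcal N(\bar\vartheta)-\widetilde F\|^2=o(1).\tag{B.3}$$
The first bound follows from Cauchy–Schwarz and $\mathbb E_{\mu_h}(w^\top x)^2\le2|w|^2$.

For the second, fix $x$. The $d/2$ neuron pairs contribute independent terms with bounded second moments, so the variance is $O(1/d)$. The variable $e_i^\top x^\perp$ is independent of $\omega_i$. Its law does not depend on $x$ and converges to the standard Gaussian in Wasserstein distance. The mean therefore converges to $\widetilde F(z)$, uniformly in $x$ and $t$.

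*Step 2: the drift.* For a residual $r=(r_a)$, define
$$G(\vartheta_i;r)=\Big(\big(\mathbb E_{\mu_h}[r_a\sigma(w_i^\top x)]\big)_a,\ \sum_aU_{a,i}\,\mathbb E_{\mu_h}[r_a\sigma'(w_i^\top x)x]\Big).$$
This is linear in $r$, and $|G(\vartheta_i;r)|\le C|\vartheta_i|\,\|r\|$. Put $\rho_i=\|e_i\|_3^{3/2}$, so that $\mathbb E\rho_i^2=O(d^{-1/2})$. We claim that for every value of $\vartheta_i$,
$$|G(\vartheta_i;\bar r)-\dot{\bar\vartheta}_i|\le C\lambda,\qquad\text{where }\lambda=|\vartheta_i-\bar\vartheta_i|+\rho_i.\tag{B.4}$$
If $\lambda\ge q_{\min}/4$, this follows from the linear growth of $G$. Otherwise, fix $z$ and compare
$$\Psi(w)=\mathbb E[\sigma(w^\top x)\mid z]\qquad\text{with}\qquad\bar\Psi(w)=\phi(z;w^z,|w^\perp|).$$
The mean central limit theorem (Goldstein, 2010) states that, for independent uniform signs $x_j$ and a 1-Lipschitz function $g$,
$$\Big|\mathbb E\,g\Big(\sum_jv_jx_j\Big)-\mathbb E\,g(|v|Z)\Big|\le\|v\|_3^3/|v|^2.$$
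On the ball $|w-\bar w_i|\le2\lambda$ we have $|w^\perp|\ge q_{\min}/2$. On this ball, therefore, $|\Psi-\bar\Psi|\le C(\lambda^3+\rho_i^2)\le C\lambda^2$, and the Hessian of $\bar\Psi$ has operator norm at most $C$. So $\Psi$ is within $C\lambda^2$ of the affine function tangent to $\bar\Psi$ at $\bar w_i$.

The function $\Psi$ is convex, with subgradient $\partial=\mathbb E[\sigma'(w_i^\top x)x\mid z]$ at $w_i$. For each unit vector $v$,
$$\lambda\,v^\top\partial\le\Psi(w_i+\lambda v)-\Psi(w_i)\le\lambda\,v^\top\nabla\bar\Psi(\bar w_i)+C\lambda^2.$$
Hence $|\partial-\nabla\bar\Psi(\bar w_i)|\le C\lambda$. Also $|\Psi(w_i)-\bar\Psi(\bar w_i)|\le C\lambda$. The residual $\bar r$ is a bounded function of $z$ alone, so these two bounds and (B.1) give (B.4).

*Step 3: one SGD step.* Let $r_{h,j}$ be the conditional mean label at update $j+1$, as a function of $(x,a)$, minus $Q_{h,j}$. A replay draw has a given stage and action with probability $1/(HA)$. With $\lambda_0=1/(2HA)$, the update is therefore
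$$\vartheta_{i,j+1}=\vartheta_{i,j}+\Delta G(\vartheta_{i,j};r_{h,j})+\Xi_{i,j},\qquad \mathbf b_{j+1}=\mathbf b_j+\lambda_0\mathbb E_{\mu_h}r_{h,j}+\Xi_j',$$
where $\Xi_j$ and $\Xi'_j$ have conditional mean zero.

Collection and replay together contribute a variance of at most $n^{-1}+b^{-1}$ times the second moment of a single record's update. The gradient of the critic with respect to $\vartheta_i$ has squared norm at most $|\vartheta_i|^2/d$. Whenever $|\vartheta_j|_{\rm av}\le C$, it follows that
$$\mathbb E\big[d\,|\Xi_j|_{\rm av}^2+|\Xi_j'|^2\mid\text{past}\big]\le C(n^{-1}+b^{-1})\big(1+\|Q_{h,j}\|^2+\|Q_{h+1,j}\|^2\big).\tag{B.5}$$

Evaluate all reference quantities at time $j\Delta$. The maximum over actions is Lipschitz and $P_h\le2\mu_{h+1}$, so
$$\big\|r_{h,j}-\bar r_h+(Q_{h,j}-\bar Q_h)\big\|\le C\|Q_{h+1,j}-\bar Q_{h+1}\|.\tag{B.6}$$
The left side is zero at stage $H$ and in the oracle variant.

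*Step 4: accumulation of errors.* Let $\mathrm{err}_j=\sum_h|\vartheta_{h,j}-\bar\vartheta_h|_{\rm av}$, and let $\mathsf T$ be the first $j$ with $\mathrm{err}_j>1$. Write $[X]=(\mathbb EX^2)^{1/2}$ and define
$$E_j=\max_{i\le j}[\mathrm{err}_{i\wedge\mathsf T}],\qquad \widetilde E_j=\min\{E_j,1\},\qquad B_{h,j}=\big[\mathbf 1\{j<\mathsf T\}\,|\mathbf b_{h,j}-\bar{\mathbf b}_h|\big],$$
with $B_{H+1,j}=0$. Let $\eta$ be a deterministic quantity that tends to zero as $\min\{d,n,b\}\to\infty$ and dominates $n^{-1/2}$, $b^{-1/2}$, $d^{-1/4}$ and the square root of the $o(1)$ term in (B.3). By (B.3),
$$\big[\mathbf 1\{j<\mathsf T\}\,\|Q_{h,j}-\bar Q_h-(\mathbf b_{h,j}-\bar{\mathbf b}_h)\|\big]\le C(\widetilde E_j+\eta).\tag{B.7}$$

We treat the biases first. We have $\mathbb E_{\mu_h}\bar r=0$, and $\bar{\mathbf b}$ moves by $O(\Delta)$ per step. For small $\eta$, (B.5)–(B.7) give
$$B_{h,j+1}\le(1-\tfrac34\lambda_0)B_{h,j}+C_1(B_{h+1,j}+\widetilde E_j+\eta)$$
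for a constant $C_1\ge1$. The weighted sum $B_j=\sum_h(4C_1/\lambda_0)^hB_{h,j}$ then satisfies $B_{j+1}\le(1-\lambda_0/2)B_j+C(\widetilde E_j+\eta)$. Since $\widetilde E_j$ is nondecreasing,
$$B_j\le C(1-\lambda_0/2)^j+C(\widetilde E_j+\eta).\tag{B.8}$$

In particular, $B_j\le C$. By (B.5) and $K=O(d)$, the stopped martingale $\sum_{i<j\wedge\mathsf T}\Xi_i$ has root mean square norm at most $C\eta$. Now sum the neuron updates, writing $G(\cdot\,;r)=G(\cdot\,;\bar r)+G(\cdot\,;r-\bar r)$. Use (B.4) on the first term and (B.6)–(B.7) on the second. The reference has discretization error $O(\Delta^2)$ per step, so
$$E_j\le C\eta+C\Delta\sum_{i<j}(E_i+B_i+\eta)\le C\eta+C\Delta\sum_{i<j}E_i,$$
where the last inequality uses (B.8).

Grönwall's inequality gives $E_K\le C\eta$, and hence $\Pr\{\mathsf T\le K\}\le E_K^2\to0$. The lemma follows from (B.7) and (B.8) at $j=K$. ∎

**Proof of Lemma B.3.** Let $\Sigma=\mathbb E_{\mu_H}zz^\top$. It has unit diagonal and off-diagonal entries $1/2$, so $\Sigma\succeq I/2$. Put $\nu^\star=(0,\frac12)$ and $\bar\omega=\sum_a\omega_a$. Consider states of the form
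$$U_a^\omega=\omega_a+(\kappa-1)\bar\omega/A,\qquad p^\omega=\bar\omega\,\mathbf p,\qquad q^\omega=1,$$
starting from $\kappa=1$ and $\mathbf p=0$. The $\psi$-term of $\widetilde F$ cancels under $\omega\mapsto-\omega$, so $F_a=\nu^\top z$ with $\nu=\kappa\mathbf p/2$.

The residual is odd in $z$, and $\mu_H$ is symmetric. Thus $W=(\sum_aU_a)\,p^\top\zeta$, where $\zeta=\Sigma(\nu^\star-\nu)/2$. The form above is preserved, with
$$\dot\kappa=A\,\mathbf p^\top\zeta,\qquad \dot{\mathbf p}=\kappa\zeta.$$
Consequently $\kappa^2=1+A|\mathbf p|^2$ and $\dot\nu=\frac12(\kappa^2I+A\,\mathbf p\mathbf p^\top)\zeta$.

The error $\mathcal E=(\nu^\star-\nu)^\top\Sigma(\nu^\star-\nu)$ starts at $1/4$ and satisfies
$$\dot{\mathcal E}=-4\zeta^\top\dot\nu\le-2|\zeta|^2\le-\mathcal E/4.$$
This proves the decay bound. It also keeps $\mathbf p$ and $\kappa$ bounded, so the flow exists for all time. Finally, $\dot\nu_0(0)=1/16\ne0$. ∎

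**Proof of Lemma B.4.** Constants in this proof depend only on $k$.

*Step 1: reduction to five variables.* Consider states of the form
$$U_0^\omega=\alpha\omega_0,\quad U_a^\omega=\kappa\omega_a,\quad p_0^\omega=y\omega_0,\quad p_a^\omega=s\omega_0\omega_a,\quad q^\omega=q\qquad(a\ge1).\tag{B.9}$$
The initial point is $(\alpha,\kappa,y,s,q)=(1,1,0,0,1)$. For independent uniform signs $\xi_1,\dots,\xi_k$, define
$$D(y,s,q)=\mathbb E\Big[\xi_1\,q\,\psi\Big(\frac{y+s\sum_a\xi_a}q\Big)\Big].$$
Average over $\omega_0$, use that $\psi$ is even, and substitute $\xi_a=\omega_az_az_0$. This gives
$$F_0=\tfrac12\alpha y\,z_0,\qquad F_a=\kappa D\,z_0z_a\quad(a\ge1).\tag{B.10}$$
The residuals are thus $\bar r_0=\rho_0z_0$ and $\bar r_a=\rho_1z_0z_a$, with $\rho_0=u-\alpha y/2$ and $\rho_1=u-\kappa D$.

For such residuals and every $\omega$, the function $W$ is invariant under the orthogonal map
$$(U_0,U_a,p_0,p_a)\mapsto(\omega_0U_0,\ \omega_aU_a,\ \omega_0p_0,\ \omega_0\omega_ap_a).$$
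It is also invariant under simultaneous permutations of the indices $1,\dots,k$. The flow therefore preserves (B.9). On these states $W=\rho_0\alpha y/2+k\rho_1\kappa D$. Each of $\kappa$ and $s$ occupies $k$ coordinates, so
$$\dot\alpha=\frac{\rho_0y}2,\quad \dot\kappa=\rho_1D,\quad \dot y=\frac{\rho_0\alpha}2+k\rho_1\kappa D_y,\quad \dot s=\rho_1\kappa D_s,\quad \dot q=k\rho_1\kappa D_q.$$

*Step 2: convergence.* The function $D$ is odd in $y$ and odd in $s$. Hence $D=ys\widetilde D$ for a smooth $\widetilde D$, with $\widetilde D(0,0,1)=\psi''(0)=1/\sqrt{2\pi}$. Near the initial point we can therefore write
$$\dot y=B_1u-B_2y,\qquad \dot s=y(B_3u-B_4y),\qquad |(\dot\alpha,\dot\kappa,\dot s,\dot q)|\le C|y|(|u|+|y|).\tag{B.11}$$
Here $B_1,\dots,B_4$ are smooth functions of the state, with initial values $\frac12$, $\frac14$, $\frac1{\sqrt{2\pi}}$ and $0$. Fix a small closed ball around the initial point on which
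$$\tfrac14\le B_1\le1,\qquad B_2\ge\tfrac18,\qquad B_5:=\frac{B_2B_3}{B_1}-B_4\ge\tfrac16,$$
and on which $\alpha,q\in[\frac12,2]$ and $|\kappa D|\le\alpha|y|/4$.

While the state is in this ball, $|y(t)|\le\int_0^te^{-(t-t')/8}|u(t')|\,dt'$. Thus
$$\|y\|_\infty\le8\|u\|_\infty,\qquad \|y\|_{L^2}\le8\|u\|_{L^2}.\tag{B.12}$$
By (B.11), the other four variables have total variation at most $C\varepsilon_0^2$. For small $\varepsilon_0$, the state never leaves the ball. Since $u$ decays exponentially, so does $y$, and the other variables converge exponentially. At $y=0$, (B.10) gives $F=0$. This proves (a).

*Step 3: the retained features.* Eliminating $u$ from (B.11) gives $\dot s=(B_3/B_1)\,y\dot y+B_5y^2$. Integrate by parts, using $y(0)=y(\infty)=0$:
$$s(\infty)=\int_0^\infty\Big(B_5-\frac12\frac{d}{dt}\frac{B_3}{B_1}\Big)y^2\,dt.$$
The derivative in the integrand is at most $C\varepsilon_0$ in absolute value. Also $y\not\equiv0$, because $u\not\equiv0$. For small $\varepsilon_0$, we conclude that
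$$0<\frac17\int_0^\infty y^2\,dt\le s(\infty)\le C\varepsilon_0^2.$$

Fix an action $a$ and a nonempty set $I\subseteq\{1,\dots,k\}$ of even size. At $\Theta^\infty$, perturb $U_a^\omega$ in the direction $\prod_{i\in I}\omega_i$. Only $F_a$ changes, and it changes in the direction
$$\mathbb E\Big[\prod_{i\in I}\xi_i\cdot q\,\psi\Big(\frac sq\sum_{i=1}^k\xi_i\Big)\Big]\prod_{i\in I}z_i.$$
Apply the fundamental theorem of calculus in each coordinate of $I$. The coefficient becomes
$$q\,(s/q)^{|I|}\ \mathbb E\,\psi^{(|I|)}\Big(\frac sq\sum_{i=1}^k\xi_i'\Big),$$
where $\xi_i'$ is uniform on $[-1,1]$ for $i\in I$ and is a uniform sign otherwise.

No even derivative of the Gaussian density vanishes at zero. Since $0<s\le C\varepsilon_0^2$, the coefficient is nonzero for small $\varepsilon_0$. The products $\prod_{i\in I}z_i$ span the even mean-zero functions of $(z_1,\dots,z_k)$. This proves (b).

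*Step 4: the preceding stage.* Put $L=\alpha y/2$ and $R=\max_{a\ge1}\kappa Dz_0z_a$. Then $M_h=\max\{Lz_0,R\}$ and $|R|\le|L|/2$.

When $z_1\ne z_2$, we have $R=|\kappa D|$, so $M_h$ depends only on $z_0$. Averaging over $z_3$ gives $\langle g_h,M_h\rangle=0$.

Next, $M_h$ equals $|L|$ when $Lz_0\ge0$ and equals $R$ otherwise. The signs $z_0z_a$ are jointly independent of $z_0$, so
$$\langle z_0,M_h\rangle=\tfrac12\operatorname{sign}(L)\,(|L|-\mathbb ER).$$
Its absolute value lies between $|y|/16$ and $|y|$. By (B.12), multiplying it by $\varepsilon\le1/8$ gives a pulse. This proves (c). ∎

**Proof of Lemma B.6.** The trajectory $\Theta^0$ and its limit form a compact set. On a neighborhood of this set, $F$ has bounded first and second derivatives. By Lemma B.4(a), $\|\Gamma^0-F(\Theta^0)\|\le Ce^{-ct}$ for some $c>0$.

*Step 1: the trajectories stay close.* Put $\xi=\Theta-\Theta^0$ and $\mathcal J=\mathcal J(\Theta)$. Then
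$$\dot\xi=\big(\mathcal J-\mathcal J(\Theta^0)\big)^*\big(\Gamma^0-F(\Theta^0)\big)+\mathcal J^*(\Gamma-\Gamma^0)-\mathcal J^*\big(F(\Theta)-F(\Theta^0)\big).$$
Since $F(\Theta)-F(\Theta^0)=\mathcal J\xi+O(|\xi|^2)$,
$$\tfrac12\tfrac{d}{dt}|\xi|^2\le Ce^{-ct}|\xi|^2+O_\Lambda(\beta)|\xi|-\|\mathcal J\xi\|^2+C|\xi|^3.$$
Drop the negative term. As long as $|\xi|\le1/\Lambda$, the growth rate of $|\xi|$ is at most $C(e^{-ct}+1/\Lambda)$, and this has bounded integral over $[0,H\Lambda]$. Grönwall's inequality gives $\xi=O_\Lambda(\beta)$. For small $\beta$ this is below $1/\Lambda$, so the bound holds on the whole interval.

*Step 2: the signal is fitted.* For $t\ge t_0\ge\Lambda$, we have $\Theta^0-\Theta^\infty=O(\beta^2)$, and so $\Theta-\Theta^\infty=O_\Lambda(\beta)$. Let $\mathcal J_\infty=\mathcal J(\Theta^\infty)$ and
$$\rho=\beta'f-\mathcal J_\infty(\Theta-\Theta^\infty).$$
Taylor expansion at $\Theta^\infty$ gives
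$$\beta'f-F(\Theta)=\rho+O_\Lambda(\beta^2),\qquad \dot\rho=-\mathcal J_\infty\mathcal J_\infty^*\rho+O_\Lambda(\beta^2).$$
By Lemma B.4(b), $\rho$ lies in the range of $\mathcal J_\infty$. On this finite-dimensional space, $\mathcal J_\infty\mathcal J_\infty^*\succeq c'I$ for some $c'>0$ independent of $\beta$. Therefore
$$\|\rho(t)\|\le e^{-c'(t-t_0)}O_\Lambda(\beta)+O_\Lambda(\beta^2),$$
which is $O_\Lambda(\beta^2)$ for $t\ge t_0+\Lambda$. ∎
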